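# Constructive Safety Without a Relative Degree: Control Barrier Functions for Uniformly Right Invertible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular constraint on the output of a control affine system can be extended to a control barrier function (CBF) when the output has a relative degree. This paper replaces that hypothesis with uniform right invertibility, meaning that the structure algorithm terminates at full rank without singularities. The decoupling matrix may then be singular everywhere. The resulting CBF is given by a finite recursion and needs no controller states. With unconstrained inputs, its safe set can be made to contain any compact set of states that strictly satisfy the constraint. If the admissible outputs form a compact set and the system satisfies a weak minimum phase assumption, consisting of a growth bound and a rank condition, the safe set can also be made compact. For linear systems, this conclusion forces right invertibility and the absence of zeros at the origin and in the open right half-plane. The results are applied to underactuated robots.

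## I. Introduction

Control barrier functions turn a safety requirement into an affine condition on the input [1]. In applications one is given a constraint rather than a CBF, and the set defined by the constraint is seldom controlled invariant. A synthesis method must therefore produce an invariant subset. Such a method can be judged by the systems it covers, the states it gives up, and whether the closed-loop trajectories exist for all time.

Cohen, Cosner, and Ames [2, Thm. 1] showed that backstepping [3] extends any regular output constraint to a CBF, provided the output has a relative degree. Later work treats vector relative degrees with box constraints [4], unmatched disturbances [5], and unknown models [6]. Rectified CBFs [7] and activated backstepping [8] enlarge the safe set by penalizing output derivatives only where necessary. The former also allow a weak relative degree for a scalar constraint, and inputs entering at mixed orders up to two.

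When the decoupling matrix is singular everywhere, the available results are more specialized. One may add integrators to the inputs [9], which gives a certificate on a larger state space. One may also exploit dual relative degree together with a tracking Lyapunov function [10], or the symmetry of quadrotor-like systems [11]. A separate difficulty is that the internal state may diverge while the constraint holds. The zero dynamics are left open in [2], and the boundedness results of [12] assume exponentially stable or exponentially stabilizable internal dynamics.

Here we address both difficulties using the structure algorithm of Silverman and Singh [13], [14]. At regular points, this algorithm detects whether a system can be input-output decoupled by *dynamic* feedback [15]. We show that CBF synthesis needs none of the compensator's states. The contributions are as follows:

- We extend [2, Thm. 1] to right invertible outputs. Under uniform right invertibility, the safe sets exhaust the states that strictly satisfy the constraint. If, in addition, the input does not appear in the first output derivative, we determine exactly which compact sets lie in some safe set (Sec. III).
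- For compact output constraints and weakly minimum phase systems (Assumption 1), we exhaust the strictly admissible states with *compact* safe sets. The zero dynamics may be conservative. To our knowledge, this is new even for outputs with a relative degree. For controllable square linear systems without repeated imaginary zeros, we obtain a necessary and sufficient condition (Sec. IV).
- For robots with collocated outputs and compact admissible configuration sets, we reduce the assumption to a test on the force that holds the output at rest (Sec. V).

Prescribed input bounds are not treated. Our hypotheses also differ from those of [7], [10], [11], and we do not claim to cover every system considered there.

**Notation.** Smooth means $C^\infty$. We write $dh$ for the differential, $L_Fh=dh\,F$, and $[F,Y]=dY\,F-dF\,Y=\mathrm{ad}_FY$. The pseudo-inverse of $A$ is $A^\dagger$, and $(a,b)$ denotes stacked vectors. Blocks of size zero are omitted. The class $\mathcal K_\infty^e$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$.

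## II. Preliminaries and Problem Formulation

We study the smooth system
$$\dot x=f(x)+g(x)u,\qquad y=y(x)\in\mathbb R^p, \tag{1}$$
with $u\in\mathbb R^m$ and $x$ in an open set $\mathcal X\subseteq\mathbb R^n$. Some coordinates may be angles.

**Definition 1** ([1], [2]). A continuously differentiable $h:\mathcal X\to\mathbb R$ is a *CBF*, with *safe set* $\mathcal S=\{h\ge0\}$, if for some $\alpha\in\mathcal K^e_\infty$
$$\sup_{u\in\mathbb R^m}\{L_fh+L_gh\,u\}>-\alpha(h) \tag{2}$$
on an open set containing $\mathcal S$.

Since (2) is an open condition, it suffices to check it on $\mathcal S$. If $\mathcal S$ is compact, it suffices to find a smooth feedback with $\dot h>0$ on $\{h=0\}$, because a steep linear $\alpha$ then works. Conversely, a compact safe set admits such a feedback by a partition of unity.

We will use Sontag's formula [16]. For a scalar $\sigma$ and a row vector $\beta$, let
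$$\mathrm{Son}(\sigma,\beta)=\frac{-\sigma+\sqrt{\sigma^2+|\beta|^4}}{|\beta|^2}\,\beta^\top,\qquad \mathrm{Son}(\sigma,0)=0 .$$
On $\{\sigma>0\text{ or }\beta\neq0\}$ this function is smooth and satisfies $\sigma+\beta\,\mathrm{Son}(\sigma,\beta)>0$.

Next we recall the structure algorithm. Fix an ordering of the outputs and integers
$$0=\rho_0\le\rho_1\le\dots\le\rho_{\gamma-1}<\rho_\gamma=p .$$
The *order* $\gamma_i$ of $y_i$ is the least $k$ with $\rho_k\ge i$. Let $w=(w_1,\dots,w_\gamma)\in\mathcal W:=\prod_k\mathbb R^{\rho_k}$, where $w_k$ stands for the first $\rho_k$ entries of $y^{(k)}$. Split $w_k=(w_k^-,w_k^+)$ with $w_k^-\in\mathbb R^{\rho_{k-1}}$, so that $w_{k+1}^-$ stands for $\dot w_k$.

The remaining entries of $y^{(k)}$ will be represented by smooth maps $\varphi_k(x,w_1,\dots,w_k)\in\mathbb R^{p-\rho_k}$ on $\mathcal X\times\mathcal W$, with $\varphi_0=y$. Write $\varphi=(\varphi_0,\dots,\varphi_{\gamma-1})$. For $k=1,\dots,\gamma$, set
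$$\begin{bmatrix}a_k\\ \bar a_k\end{bmatrix}=\partial_x\varphi_{k-1}f+\sum_{j<k}\partial_{w_j}\varphi_{k-1}\,w_{j+1}^-,\qquad \begin{bmatrix}B_k\\ \bar B_k\end{bmatrix}=\partial_x\varphi_{k-1}\,g,$$
where the upper blocks have $\rho_k-\rho_{k-1}$ rows. Let $A_k$ stack $B_1,\dots,B_k$, and let $\zeta_k$ stack $w_1^+-a_1,\dots,w_k^+-a_k$.

**Definition 2** (cf. [14], [15]). The output is *right invertible* on an open set $\Omega\subseteq\mathcal X\times\mathcal W$ if there are such integers and maps for which, on $\Omega$ and for every $k$:

1. $\operatorname{rank}A_k=\rho_k$;
2. the rows of $\bar B_k$ lie in the row space of $A_k$;
3. $\varphi_k=\bar a_k+\bar B_kA_k^\dagger\zeta_k$.

It is *uniformly right invertible* if $\Omega=\mathcal X\times\mathcal W$.

Relative degree $\gamma$ is the case $\rho_1=\dots=\rho_{\gamma-1}=0$, with $\varphi_k=L_f^ky$. A vector relative degree is the case in which every $\bar B_k$ vanishes.

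Fix a smooth solution $\kappa(x,w)$ of $A_\gamma\kappa=\zeta_\gamma$ on $\Omega$, for instance $A_\gamma^\dagger\zeta_\gamma$. Then $A_k\kappa=\zeta_k$, and $\bar B_k\kappa=\bar B_kA_k^\dagger A_k\kappa=\bar B_kA_k^\dagger\zeta_k$. Hence, on $\Omega$,
$$\partial_x\varphi_{k-1}(f+g\kappa)+\sum_{j<k}\partial_{w_j}\varphi_{k-1}\,w^-_{j+1}=(w_k^+,\varphi_k). \tag{3}$$

A smooth constraint $\psi:\mathbb R^p\to\mathbb R$ is *regular* if $d\psi\ne0$ wherever $\psi=0$. This is also needed for the first virtual controller in [2]. Put
$$\mathcal C_1=\{\psi\ge0\},\qquad \mathcal C=\{\psi\circ y\ge0\},\qquad \mathcal C^\circ=\{\psi\circ y>0\}.$$
Given a compact $K\subset\mathcal C^\circ$, we seek a CBF with $K\subseteq\mathcal S\subseteq\mathcal C$.

We also seek bounds on $\mathcal S$, since Definition 1 alone can promise very little. For $\ddot y=u$, the function $h=1-y^2-e^{-\dot y}$ is a CBF because $L_gh$ never vanishes. Yet $\dot y\ge-\log(1-y^2)$ on $\mathcal S$, so no trajectory with $y(0)>0$ remains in $\mathcal S$ for all $t\geq 0$.

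## III. CBFs for Right Invertible Systems

Identity (3) relates (1) to the integrator system
$$\dot\xi_{k-1}=(v_k,\xi_k),\qquad k=1,\dots,\gamma. \tag{4}$$
Its state is $\xi=(\xi_0,\dots,\xi_{\gamma-1})\in\Xi$, with $\xi_k\in\mathbb R^{p-\rho_k}$, and its inputs are $v_k\in\mathbb R^{\rho_k-\rho_{k-1}}$. It consists of $p$ chains. Chain $i$ has coordinates $\xi_{i,0},\dots,\xi_{i,\gamma_i-1}$, representing $y_i$ and its derivatives.

Without a vector relative degree, $\xi=\varphi(x,w)$ depends on $v$ and its derivatives. Substituting a feedback $v=\nu(\xi)$ is therefore circular in general. The loop disappears if $\nu$ is *triangular*, meaning that it is smooth and $v_k=\nu_k(\xi_0,\dots,\xi_{k-1})$.

For triangular $\nu$, let $N$ be the closed-loop vector field of (4), and set
$$\omega_1=\nu_1,\qquad \omega_{k+1}=(L_N\omega_k,\nu_{k+1}).$$
By induction, $\omega_k$ depends only on $\xi_0,\dots,\xi_{k-1}$. The recursion
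$$\Phi_0=y,\qquad W_k=\omega_k(\Phi_0,\dots,\Phi_{k-1}),\qquad \Phi_k=\varphi_k(x,W_1,\dots,W_k) \tag{5}$$
thus defines smooth maps $\Phi:\mathcal X\to\Xi$ and $W:\mathcal X\to\mathcal W$. On the open set $\mathcal E=\{x:(x,W(x))\in\Omega\}$, define
$$u_\nu(x)=\kappa(x,W(x)),\qquad F=f+gu_\nu. \tag{6}$$
Eliminating input derivatives in this way is the idea behind quasi-static tracking control [17]. For safety, it matters that $\nu$ may couple all the outputs, as $\psi$ does.

**Lemma 1.** *If $y$ is right invertible on $\Omega$ and $\nu$ is triangular, then $L_F\Phi=N\circ\Phi$ on $\mathcal E$. In particular, $L_F^ky=(W_k,\Phi_k)$ on $\mathcal E$ for $1\le k\le\gamma$.*

*Proof.* We show by induction on $k$ that $L_F\Phi_{k-1}=(\nu_k\circ\Phi,\Phi_k)$. For $j<k$, the map $W_j$ is a function of $\Phi_0,\dots,\Phi_{k-2}$. The induction hypothesis therefore gives
$$L_FW_j=(L_N\omega_j)\circ\Phi=W_{j+1}^- .$$
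By the chain rule, $L_F\Phi_{k-1}$ is the left side of (3) at $(x,W(x))$. It thus equals $(W_k^+,\Phi_k)$, and $W_k^+=\nu_k\circ\Phi$. The last assertion follows by repeated differentiation. ∎

Call $(H,\nu)$ a *barrier pair* if $\nu$ is triangular, $H:\Xi\to\mathbb R$ is smooth, $H(\xi)\le\psi(\xi_0)$, and $L_NH>-\alpha(H)$ on $\{H\ge0\}$ for some $\alpha\in\mathcal K_\infty^e$.

Since $\Phi$ depends on $\nu$, enlarging $\{H\ge0\}$ by raising gains also moves $\Phi(K)$. The next lemma avoids this by making the controller vanish near a prescribed set. It combines the activation idea of [7], [8] with a convex term that bounds the output derivatives.

**Lemma 2.** *Let $\psi$ be regular and $\mathcal K\subset\Xi$ compact. Suppose that at each point of $\mathcal K$ either $\psi(\xi_0)>0$, or $\psi(\xi_0)=0$ and $d\psi(\xi_0)(0,\xi_1)>0$. Then there is a barrier pair such that:*

1. *$H=\psi(\xi_0)$ and $\nu=0$ near $\mathcal K$;*
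2. *$\{H\ge0\}$ projects onto $\mathcal C_1$, and is compact if $\mathcal C_1$ is.*

*Proof.* By compactness, choose $\lambda>0$ with
$$\lambda\psi(\xi_0)+d\psi(\xi_0)(0,\xi_1)>0\quad\text{on }\mathcal K. \tag{7}$$
Starting from $H_0=\psi$, we construct $H_k(\xi_0,\dots,\xi_k)$ and $\nu_1,\dots,\nu_k$. Write
$$\sigma_k=\lambda H_k+\sum_{j<k}\partial_{\xi_j}H_k\,(\nu_{j+1},\xi_{j+1}),\qquad \beta_k=\partial_{\xi_k}H_k .$$
The induction hypothesis is that $H_k=\psi$ near $\mathcal K$, that $\nu_1,\dots,\nu_k$ vanish near $\mathcal K$, and that
$$H_k\ge0,\ \ \beta_k=0\quad\Longrightarrow\quad\sigma_k>0. \tag{8}$$
For $k=0$ this is the regularity of $\psi$.

On $\mathcal K$, the quantity $\sigma_k+\beta_k(0,\xi_{k+1})$ equals the left side of (7). Let $\bar\beta_k$ consist of the last $p-\rho_{k+1}$ entries of $\beta_k$. The projection of $\mathcal K$ to $(\xi_0,\dots,\xi_k)$ then lies in the open set $\{\sigma_k>0\text{ or }\bar\beta_k\ne0\}$.

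Choose a $[0,1]$-valued cutoff $\chi$ supported in that set and equal to one near the projection. By (8), there is also a cutoff $\tilde\chi$ supported in $\{\sigma_k>0\text{ or }\beta_k\neq0\}$ and equal to one on $\{H_k\ge0\}$. Define functions of $\xi_0,\dots,\xi_k$ by
$$(\nu_{k+1},\mu_{k+1})=\chi\,\big(0,\mathrm{Son}(\sigma_k,\bar\beta_k)\big)+(1-\chi)\tilde\chi\,\mathrm{Son}(\sigma_k,\beta_k).$$
Then $\nu_{k+1}=0$ near $\mathcal K$, and
$$s^*:=\sigma_k+\beta_k(\nu_{k+1},\mu_{k+1})>0\quad\text{on }\{H_k\ge0\}.$$
If $k=\gamma-1$, take $H=H_k$. In this case $s^*=L_NH+\lambda H$, which gives the barrier inequality.

Otherwise, let $s=\sigma_k+\beta_k(\nu_{k+1},\xi_{k+1})$. Let $\Theta(t)=te^{-1/t}$ for $t>0$ and $\Theta(t)=0$ for $t\le0$. This function is smooth, convex, nondecreasing, and unbounded. Put $H_{k+1}=H_k-P$, where
$$P=\Theta(\delta s^*-s)+\Theta\big(|\xi_{k+1}-\mu_{k+1}|^2-R^2\big). \tag{9}$$
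Since $s>0$ on $\mathcal K$, we can choose $\delta\in(0,1)$ and $R$ so that both arguments are negative on $\mathcal K$. Then $H_{k+1}=\psi$ near $\mathcal K$.

To verify (8), suppose $H_{k+1}\ge0$ and $\beta_{k+1}=0$. Then $H_k\ge0$, so $s^*>0$. As a function of $\xi_{k+1}$, the penalty $P$ is convex, nonnegative, and zero at $\mu_{k+1}$. It therefore vanishes at each of its critical points. Thus $P=0$ at the point considered, and $dP=0$ because $P\ge0$ everywhere. Consequently,
$$\sigma_{k+1}=s\ge\delta s^*>0 .$$

Finally, given $\xi_0\in\mathcal C_1$, the successive choices $\xi_{k}=\mu_{k}$ make every penalty vanish. This proves the projection claim. On $\{H\ge0\}$ every penalty is at most $\psi(\xi_0)$. If $\mathcal C_1$ is compact, (9) therefore bounds $\xi_1,\xi_2,\dots$ in turn. ∎

We also need two facts about Lie brackets. The second is a form of Gromov's algebraic solvability argument, as used in control by Coron [18]. Call $\nu$ *decoupled* if the input of each chain is a linear function of that chain's coordinates. A decoupled controller is triangular.

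**Lemma 3.** *Let $y$ be uniformly right invertible and $\nu$ decoupled. Let $\mathcal R$ be the module over $C^\infty(\mathcal X)$ generated by the fields $\mathrm{ad}_F^jg_l$, where $j\ge0$ and $g_l$ is a column of $g$. Then:*

1. *$d\Phi(x)$ maps $\mathcal R(x):=\{\Delta(x):\Delta\in\mathcal R\}$ onto $\Xi$ for every $x$. In particular, $y$ is a submersion.*
2. *Every $\Delta\in\mathcal R$ has the form $ga+[F,J]$ with $a$ and $J$ smooth.*

*Proof.* Here $N$ is a matrix, and Lemma 1 gives $d\Phi\,[F,\Delta]=(L_F-N)(d\Phi\,\Delta)$. The module $\mathcal M=\{d\Phi\,\Delta:\Delta\in\mathcal R\}$ is therefore closed under $L_F-N$. We show by downward induction on the order that $\mathcal M$ contains the coordinate vectors of every chain.

Let $\gamma_i=k$, and let $\Delta$ be $g$ times the $i$th column of $A_\gamma^\dagger(x,W(x))$. Definition 2 gives $\partial_x\varphi_j\,\Delta=0$ for $j\le k-2$. By (5), it follows that $L_\Delta\Phi_j=0$ for $j\le k-2$ and $L_\Delta\Phi_{k-1}=\partial_x\varphi_{k-1}\Delta$. Hence $d\Phi\,\Delta$ is the last coordinate vector of chain $i$, plus terms in strictly longer chains.

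Those terms belong to $\mathcal M$ by induction, so the last coordinate vector does too. On chain $i$ the matrix $N$ is a companion matrix. Applying it repeatedly to that vector spans the chain, which proves the first claim.

The fields $ga+[F,J]$ form a real vector space containing every smooth multiple of each $g_l$. If this space contains every smooth multiple of $Y$, it also contains $\beta[F,Y]=[F,\beta Y]-(L_F\beta)Y$ for every smooth $\beta$. Induction proves the second claim. ∎

Define $\mathcal C^+=\mathcal C^\circ$ if $\rho_1>0$. If $\rho_1=0$, define
$$\mathcal C^+=\mathcal C^\circ\cup\{x:\psi(y(x))=0,\ L_f(\psi\circ y)(x)>0\}.$$

**Theorem 1.** *Let $\psi$ be regular and let $y$ be right invertible on $\Omega$.*

*(a) For any barrier pair, $h=H\circ\Phi$ satisfies $\mathcal S\subseteq\mathcal C$. If $\mathcal S\subseteq\mathcal E$, then $h$ is a CBF for (1), and the smooth static feedback $u_\nu$ satisfies $\dot h>-\alpha(h)$ on $\mathcal S$.*

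*(b) Suppose $y$ is uniformly right invertible. For every compact $K\subset\mathcal C^+$ there is such a CBF with $h=\psi\circ y$ near $K$, so that $K\subseteq\mathcal S\subseteq\mathcal C$. If $\mathcal C_1$ is compact, then $y,\dot y,\dots,y^{(\gamma)}$ are bounded on $\mathcal S$ under $u_\nu$. If $\varphi(\cdot,w)$ is onto $\Xi$ for every $w$, then $y(\mathcal S)=\mathcal C_1$.*

*(c) Suppose $y$ is uniformly right invertible and $\rho_1=0$. A compact set lies in the safe set of some CBF with $\mathcal S\subseteq\mathcal C$ if and only if it lies in $\mathcal C^+$.*

*Proof.* (a) We have $h\le\psi\circ y$. By Lemma 1, $L_Fh=(L_NH)\circ\Phi>-\alpha(h)$ on $\mathcal S$.

(b) Now $\mathcal E=\mathcal X$. Apply Lemma 2 to $\mathcal K=\varphi(K,0)$, noting that $\varphi_1=L_fy$ when $\rho_1=0$. Each $\omega_k$ vanishes near the projection of $\mathcal K$ to $(\xi_0,\dots,\xi_{k-1})$. Induction in (5) gives $W=0$ and $\Phi=\varphi(\cdot,0)$ near $K$. Thus $h=\psi\circ y$ there.

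If $\mathcal C_1$ is compact, then $\Phi$ and $W=\omega\circ\Phi$ are bounded on $\mathcal S$, and Lemma 1 bounds the output derivatives. If $H(\xi)\ge0$ and $\varphi(x,\omega(\xi))=\xi$, then (5) gives $\Phi(x)=\xi$. Together with Lemma 2, this proves the last claim.

(c) Sufficiency is (b). For necessity, we show that for any safe set $\mathcal S$ and any smooth $b$ with $b\ge0$ on $\mathcal S$,
$$x\in\mathcal S,\ \ b(x)=0,\ \ db(x)\neq0\quad\Longrightarrow\quad \sup_u\dot b(x,u)>0. \tag{10}$$
Indeed, $b$ changes sign near $x$, so $x$ is not interior to $\mathcal S$ and $h(x)=0$. By (2), some $u$ gives $dh\,(f+gu)>0$ at $x$. Every vector near $f+gu$ then points into $\mathcal S$, so $db(x)$ is nonnegative on a neighborhood of $f+gu$. Since $db(x)\ne0$, it is positive at $f+gu$.

Apply (10) to $b=\psi\circ y$. Its differential is nonzero on its zero set by Lemma 3, and $L_gb=0$. Hence $\mathcal S\subseteq\mathcal C^+$. ∎

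Part (a) contains [2, Thm. 1]. For an output with a relative degree, $\Phi=(y,\dots,L_f^{\gamma-1}y)$ does not depend on $\nu$, and backstepping supplies a barrier pair. The condition $\mathcal S\subseteq\mathcal E$ is then the relative degree hypothesis of [2]. Part (c) shows that, under its hypotheses, no CBF certifies a state beyond the reach of the present construction.

## IV. CBFs for Weakly Minimum Phase Systems

Theorem 1 bounds the output derivatives but not the internal state. In this section, $y$ is uniformly right invertible and $\mathcal C_1$ is compact. Define
$$\mathcal Z=\{x:\varphi_k(x,0)=0,\ 1\le k<\gamma\},\qquad F_0=f+g\kappa(\cdot,0).$$
By Lemma 1 with $\nu=0$, the flow of $F_0$ preserves $\mathcal Z$ and keeps $y$ constant there. We call these trajectories *rest motions*. They are the zero dynamics associated with constant outputs.

For $x\in\mathcal Z$, let $(\mathsf A(t),\mathsf B(t))$ be the linearization of (1) along the rest motion from $x$. Its controllability subspace is
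$$\mathsf R(x)=\sum_{j\ge0}\operatorname{range}\Big[\big(\tfrac{d}{dt}-\mathsf A\big)^j\mathsf B\Big]_{t=0}.$$
Replacing $\mathsf A$ by $\mathsf A+\mathsf B\mathsf K(t)$ does not change this subspace. Hence $\mathsf R(x)=\mathcal R(x)$ whenever $u_\nu$ agrees with $\kappa(\cdot,0)$ on $\mathcal Z$.

**Assumption 1** (weak minimum phase). There is a smooth $V:\mathcal X\to\mathbb R$, nonnegative on $\mathcal C$ and with compact sublevel sets in $\mathcal C$, that has the following properties. Write $\vartheta(x,w)=|(w,\varphi_1,\dots,\varphi_{\gamma-1})|$.

(i) For each $\varrho>0$ there are $c$ and $M$ such that
$$dV\,(f+g\kappa(x,w))\le c\,(1+V)\,\vartheta(x,w)$$
whenever $x\in\mathcal C$, $V(x)\ge M$, and $\vartheta(x,w)\le\varrho$.

(ii) At each $x\in\mathcal Z\cap\mathcal C$ with $V(x)$ sufficiently large and $L_{F_0}V(x)=0$, some $\Delta\in\mathsf R(x)$ satisfies $\partial_x\varphi(x,0)\Delta=0$ and $dV(x)\Delta\ne0$.

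Condition (i) says that large values of $V$ do not increase at rest. It also includes a growth bound of the kind used for cascades in [19]. Condition (ii) is a rank condition in the spirit of Jurdjevic and Quinn [20]. Both hold if, for each bound on $\vartheta$, the function $V$ strictly decreases once it is large. Neither requires asymptotic stability.

**Theorem 2.** *Let $y$ be uniformly right invertible, let $\psi$ be regular with $\mathcal C_1$ compact, and let Assumption 1 hold. For every compact $K\subset\mathcal C^\circ$ there is a smooth CBF for (1) whose safe set is compact and satisfies $K\subseteq\mathcal S\subset\mathcal C^\circ$. Under any locally Lipschitz controller that renders $\mathcal S$ forward invariant, trajectories from $\mathcal S$ exist for all $t\ge0$ and have bounded states and inputs.*

*Proof.* We first brake the output, which gives two nonstrict barriers. A small fictitious drift makes them strict. We then realize that drift by feedback, up to a small change of coordinates.

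*Step 1: Braking.* Let $\nu$ be the decoupled controller that gives chain $i$ the characteristic polynomial $s(s+L_i)^{\gamma_i-1}$, with $L_i\ge1$. Let $\Phi$, $W$, and $F$ be as in (5) and (6). Define
$$e_{i,k}=L_i^{-k}\Phi_{i,k}\quad(1\le k<\gamma_i),\qquad r_i=y_i+\sum_{k=1}^{\gamma_i-1}\binom{\gamma_i-1}{k}e_{i,k}.$$
By Lemma 1, $L_Fr=0$ and $L_Fe_i=L_i\Lambda_ie_i$, where $\Lambda_i$ is the companion matrix of $(s+1)^{\gamma_i-1}$. A suitably scaled block diagonal Lyapunov matrix $Q\succ0$ gives a norm $\eta=(e^\top Qe)^{1/2}$ with
$$L_F(\eta^2)\le-2\lambda\eta^2,\qquad |y-r|\le\eta. \tag{11}$$
Here $Q$ and $\lambda>0$ do not depend on the gains.

Each $W_k$ is linear in $\Phi_1,\dots,\Phi_{k-1}$. Thus $\mathcal Z=\{\eta=0\}$, and $W=0$ on $\mathcal Z$. Moreover, $\vartheta(x,W(x))$ is at most a gain-dependent constant times $\eta$.

For $k<\gamma_i$, the maps $W_1,\dots,W_k$ involve only chains strictly shorter than chain $i$. By induction, $\Phi_{i,k}$ depends only on the gains of those chains. Choosing the $L_i$ large in order of increasing $\gamma_i$ therefore makes $\eta$ as small as desired on $K$.

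Choose $\delta>0$ so that $\psi\circ y>4\delta$ on $K$ and $d\psi\neq0$ on $\{0\le\psi\le4\delta\}$. Let $\ell_1>0$ bound both $\psi$ and $|d\psi|$ within distance one of $\mathcal C_1$. Set
$$b_1=\psi(r)-\delta-\ell_1\eta .$$
If $b_1\ge0$, then $r\in\mathcal C_1$ and $\eta\le1$, so (11) gives $\psi(y)\ge\delta$. Fix the gains so that $b_1>2\delta$ on $K$.

Put $U=\log(1+V)$ on $\mathcal C^\circ$. By (i), there are $c_1\geq 0$ and $M$ with
$$L_FU\le c_1\eta\quad\text{on }\{b_1\ge0,\ V\ge M\}.$$
Enlarge $M$ so that (ii) applies when $V\ge M$. Set
$$b_2=\bar U-U-\ell_2\eta,\qquad \ell_2=(c_1+1)/\lambda .$$
Choose the constant $\bar U$ so large that $b_2>2\delta$ on $K$, and that $V\ge M$ whenever $b_1\ge0$ and $b_2\le3\delta$. The set $\Gamma=\{b_1\ge0,\ b_2\ge0\}$ is a compact subset of $\mathcal C^\circ$.

*Step 2: An inward drift.* Let $\Gamma_0=\{x\in\Gamma\cap\mathcal Z:V\ge M,\ L_FV=0\}$. We claim that some $\Delta\in\mathcal R$ satisfies
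$$dr\,\Delta=d\psi(r)^\top\ \text{ and }\ de\,\Delta=0\ \text{ on }\Gamma,\qquad dU\,\Delta<0\ \text{ on }\Gamma_0. \tag{12}$$
The pair $(r,e)$ is an invertible linear function of $\Phi$. By Lemma 3, the two equations have a solution in $\mathcal R(x)$ at each point, and any such solution extends smoothly to nearby points.

At $x\in\Gamma_0$, the vector supplied by (ii) lies in $\ker d\Phi(x)$, by differentiation of (5). Adding a multiple of it achieves $dU\,\Delta<0$ at $x$, and hence nearby. For points outside $\Gamma_0$, use neighborhoods disjoint from $\Gamma_0$. The conditions in (12) are convex, so a finite partition of unity proves the claim.

*Step 3: A strict barrier for $F+\varepsilon\Delta$.* Let $b_i^\varepsilon$ be $b_i$ with $\eta$ replaced by $\eta_\varepsilon=(\eta^2+\varepsilon^3)^{1/2}$. These functions are smooth, and their differentials are bounded on compact sets uniformly for small $\varepsilon>0$. We have $0\le\eta_\varepsilon-\eta\le\varepsilon^{3/2}$, and (11) gives
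$$-L_F\eta_\varepsilon\ge\lambda\eta^2/\eta_\varepsilon\ge\lambda(\eta-\varepsilon^{3/2}).$$
Using (12), we obtain on $\Gamma$
$$L_{F+\varepsilon\Delta}\,b_i^\varepsilon\ge \pi_i+\varepsilon\tau_i-\lambda\ell_i\varepsilon^{3/2},$$
where
$$\pi_1=\lambda\ell_1\eta,\qquad \tau_1=|d\psi(r)|^2,\qquad \pi_2=\lambda\ell_2\eta-L_FU,\qquad\tau_2=-dU\,\Delta .$$

On the compact set $\Gamma_i=\Gamma\cap\{b_i\le3\delta\}$, we have $\pi_i\ge0$, and $\tau_i>0$ wherever $\pi_i=0$. For $i=1$, this holds because $\pi_1=0$ forces $\delta\le\psi(r)\le4\delta$. For $i=2$, we have $\pi_2\ge\eta$, so $\pi_2=0$ forces $x\in\Gamma_0$. By compactness, there is $c_2>0$ such that, for all small $\varepsilon$,
$$L_{F+\varepsilon\Delta}\,b_i^\varepsilon\ge c_2\varepsilon\quad\text{on }\Gamma_i,\qquad i=1,2. \tag{13}$$

Let $|\cdot|_\delta$ be a smooth convex function equal to $|\cdot|$ outside $(-\delta,\delta)$, and set
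$$h_\varepsilon=\tfrac12\big(b_1^\varepsilon+b_2^\varepsilon-|b_1^\varepsilon-b_2^\varepsilon|_\delta\big).$$
Then $\min_i b_i^\varepsilon-\delta/2\le h_\varepsilon\le\min_ib_i^\varepsilon$. Thus $\{h_\varepsilon\ge0\}\subseteq\Gamma$, and $h_\varepsilon\ge\delta$ on $K$ for small $\varepsilon$.

The differential $dh_\varepsilon$ is a convex combination of the $db_i^\varepsilon$. On $\{h_\varepsilon=0\}$, an index with positive weight has $b_i^\varepsilon\le3\delta/2$, so the point lies in $\Gamma_i$ for small $\varepsilon$. By (13),
$$L_{F+\varepsilon\Delta}h_\varepsilon\ge c_2\varepsilon\quad\text{on }\{h_\varepsilon=0\}. \tag{14}$$

*Step 4: Realizing the drift.* Write $\Delta=ga+[F,J]$ using Lemma 3, and let $T(x)=x+\varepsilon J(x)$. Taylor expansion gives, uniformly on compact sets,
$$dT\,(F+\varepsilon ga)=(F+\varepsilon\Delta)\circ T+O(\varepsilon^2).$$
Take open sets $\Gamma\subset O_1\Subset O_2\Subset\mathcal C^\circ$, and put $h=h_\varepsilon\circ T$ on $O_2$. For small $\varepsilon$, this function is positive on $K$ and negative on $O_2\setminus O_1$. Since $dh_\varepsilon$ is uniformly bounded, (14) yields
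$$L_{F+\varepsilon ga}h\ge c_2\varepsilon-O(\varepsilon^2)>0\quad\text{on }\{h=0\}.$$

Extend $h$ to $\mathcal X$ as $\chi h-(1-\chi)$, where the cutoff $\chi$ equals one near $\overline{O_1}$ and is supported in $O_2$. The set $\{h\geq 0\}$ is compact, and $u_\nu+\varepsilon a$ makes $\dot h$ positive on $\{h=0\}$. Hence $h$ is a CBF. The last assertion of the theorem follows from compactness. ∎

The next result shows that, for linear systems, the hypotheses leave little room. Closely related conditions govern the stabilization of linear plants under convex constraints [21].

**Proposition 1.** *Consider $\dot x=Ax+Bu$, $y=Cx$ on $\mathbb R^n$, with $\operatorname{rank}C=p$, and let*
$$\Pi(s)=\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}.$$
*If the conclusion of Theorem 2 holds for every regular $\psi$ with $\mathcal C_1$ compact, then $\Pi(s)$ has full row rank at $s=0$ and for $\operatorname{Re}s>0$. In particular, the system is right invertible. The converse holds if $m=p$, $(A,B)$ is controllable, and $\det\Pi$ has no repeated root on the imaginary axis.*

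*Proof.* *Necessity.* Suppose a row vector $\ell\ne0$ satisfies $\ell A=0$ and $\ell B=0$. On a nonempty compact safe set, $b(x)=\max_{z\in\mathcal S}\ell z-\ell x$ contradicts (10). Hence $[A\ \ B]$ is onto.

Now let $\mathcal C_1$ be any ball. A compact safe set supplies a trajectory with bounded state and input whose output stays in the ball. A limit point of its time averages is an equilibrium pair with output in the ball. The subspace of equilibrium outputs is therefore dense, so it equals $\mathbb R^p$. Together, these two facts show that $\Pi(0)$ is onto.

Suppose $[\ell\ \ a]\,\Pi(s)=0$ with $\operatorname{Re}s>0$. Then $z=\ell x$ obeys $\dot z=sz-ay$. Along a bounded trajectory with $|y|\le1$, this forces $|z(0)|\le|a|/\operatorname{Re}s$. Every point of $\ker C$ starts such a trajectory, so $\ell=\beta C$ for some row vector $\beta$. Then $[\ell\ \ a-s\beta]\,\Pi(0)=0$. This gives $\ell=0$, hence $\beta=0$ and $a=0$.

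*Sufficiency.* The transfer matrix is invertible, so the structure algorithm terminates at rank $p$ with linear $\varphi$ and $\kappa$ [13]. Let $A_0$ be the matrix of $F_0$, and let $\mathcal Z_0=\mathcal Z\cap\ker C$. Motions in $\mathcal Z_0$ belong to the zero dynamics, whose characteristic polynomial is a constant multiple of $\det\Pi$. They are therefore bounded, and $A_0$ is invertible on $\mathcal Z_0$. Since $A_0\mathcal Z\subseteq\mathcal Z_0$,
$$\mathcal Z=\mathcal Z_0\oplus\ker(A_0|_{\mathcal Z}).$$

Choose a positive definite quadratic form $V$ on $\mathbb R^n$ that makes these summands orthogonal and does not increase along motions in $\mathcal Z_0$. The quadratic form $dV\,(Ax+B\kappa(x,w))$ is nonpositive on the subspace $\{\vartheta=0\}=\mathcal Z\times\{0\}$. It is thus at most a constant times $(|x|+|w|)\vartheta$, which gives (i).

For (ii), note that $\mathsf R(x)=\mathbb R^n$, and let $\Delta$ be the $\mathcal Z_0$-component of $x$. The other component is bounded on $\mathcal Z\cap\mathcal C$, because $C$ is injective on the second summand. Hence $dV\,\Delta=2V(\Delta)>0$ when $V(x)$ is large. Theorem 2 applies. ∎

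## V. CBFs for Underactuated Robotic Systems

Consider a frictionless Lagrangian system
$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u, \tag{15}$$
whose total energy $E$ satisfies $\dot E=\dot q^\top Bu$. An output $y(q)$ is *collocated* if $B=(\partial y/\partial q)^\top$ and this matrix has rank $p$ everywhere. Such an output has relative degree two. Its rest motions conserve energy, so asymptotic minimum phase conditions are unavailable. Call $u_0(t)=\kappa(x(t),0)$ the *holding force* along a rest motion.

**Corollary 1.** *Let $y$ be collocated and $\psi$ regular, with $\mathcal C_1$ and $\{q:\psi(y(q))\ge0\}$ compact. Suppose every rest motion in $\mathcal C$ of sufficiently high energy has $u_0^{(j)}(0)\neq0$ for some $j\ge1$. Then every compact subset of $\mathcal C^\circ$ lies in the compact safe set of a smooth CBF for (15) with $\mathcal S\subset\mathcal C^\circ$.*

*Proof.* Take $V=E-\min_{\mathcal C}E$. Then $dV\,(f+g\kappa)=\varphi_1^\top\kappa$. On $\mathcal C$, the norm $|\kappa|$ is at most a constant times $1+|w|+|\dot q|^2$, and $|\dot q|^2$ is at most a constant times $V$. This gives (i).

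After feedback, the linearization along a rest motion has the quotient system
$$\delta\ddot y=\delta v,\qquad\delta\dot E=u_0(t)^\top\delta\dot y .$$
In the coordinates $(\delta y,\delta\dot y,\delta E)$, its successive controllability blocks are, up to sign, $(0,I,0)$, $(I,0,u_0^\top)$, and $(0,0,u_0^{(j)\top})$ for $j\ge1$. Hence $\mathsf R(x)$ contains a vector with $\delta y=\delta\dot y=0$ and $\delta E\ne0$. This is (ii), and Theorem 2 applies. ∎

For analytic models, the hypothesis says that a high-energy internal motion is never held by a constant force.

## VI. Examples

### A. Pendulum on a Cart

Take the model of [2], with the cart position as output and a bounded track as constraint. The rest motions are those of an undamped pendulum with angle $\theta\in\mathbb S^1$, mass $m_p$, and length $l$. The holding force is
$$u_0=m_pl\,\tfrac{d^2}{dt^2}\sin\theta .$$
If $u_0$ is constant, then $\sin\theta$ is a bounded polynomial in $t$. The pendulum is then at an equilibrium, which is impossible at high energy.

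Corollary 1 therefore applies. Any compact set of states with the cart strictly inside the track lies in a compact safe set. The backstepping CBF of [2] for this output places no bound on $\dot\theta$.

### B. Manipulator with Rigid and Elastic Joints

Let $q=(q_1,q_2)$ collect the link coordinates of the rigid and elastic joints, and let $\theta$ collect the motor coordinates of the latter. All are taken as real variables. The dynamics are
$$D(q)\ddot q+n(q,\dot q)=\big(u_1,\ K_s(\theta-q_2)\big),\qquad J_m\ddot\theta+K_s(\theta-q_2)=u_2,$$
with $D$, $K_s$, and $J_m$ positive definite. Wherever $D_{21}\ne0$, the output $y=q$ has no vector relative degree. Such robots are known to be linearizable by dynamic feedback [22].

The algorithm gives $\varphi_1=\dot q$, the full row rank matrix $A_2=[(D^{-1})_{11}\ \ 0]$, and
$$\varphi_2=D_{22}^{-1}\big(K_s(\theta-q_2)-n_2-D_{21}w_2\big).$$
The next step involves only $u_1$. Thus $\varphi_3$ is $D_{22}^{-1}K_s\dot\theta$ plus terms independent of $\dot\theta$. In the fourth step, $u_2$ enters through the invertible matrix $D_{22}^{-1}K_sJ_m^{-1}$. The output is therefore uniformly right invertible.

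Bounds on $(\varphi,w)$ bound the whole state, so Assumption 1 holds vacuously with $V=|x|^2$. Theorems 1 and 2 apply to every regular constraint on $q$ with $\mathcal C_1$ compact, including nonconvex obstacle constraints.

### C. Planar Quadrotor

On $|\theta|<\pi/2$, consider
$$m_0\ddot y_1=u_1\cos\theta-m_0g_0,\qquad m_0\ddot y_2=u_1\sin\theta,\qquad I_0\ddot\theta=-u_2 .$$
The position output has a singular decoupling matrix everywhere. In [2], the output is instead chosen as height and attitude, and the constraint is modified to suit it.

Here $(\rho_1,\dots,\rho_4)=(0,1,1,2)$, and
$$\varphi_2=(w_2+g_0)\tan\theta,\qquad\varphi_3=w_3\tan\theta+(w_2+g_0)\dot\theta\sec^2\theta .$$
The position is right invertible on $\Omega=\{w_2>-g_0\}$. Let $\psi$ be any regular position constraint with $\mathcal C_1$ compact, and take a barrier pair from Lemma 2.

Replacing each argument $\xi_k$ by $\xi_k/\tau^k$ and multiplying $\nu_k$ by $\tau^k$ gives another barrier pair, with $\tau\alpha$ in place of $\alpha$. For small $\tau>0$, we have $|W_2|\le g_0/2$ on $\mathcal S$. Theorem 1(a) then yields a CBF.

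The formulas for $\varphi_2$ and $\varphi_3$ bound $\tan\theta$ and $\dot\theta$ on $\mathcal S$, so $\mathcal S$ is compact. They also show that $\varphi(\cdot,w)$ is onto when $w_2>-g_0$, so $y(\mathcal S)=\mathcal C_1$ as in Theorem 1(b). The feedback $u_\nu$ has positive thrust on $\mathcal S$. Since invertibility is not uniform here, we do not claim that these sets exhaust $\mathcal C^\circ$.

## VII. Conclusions

Uniform right invertibility suffices to extend a regular output constraint to a CBF on the original state space, with a safe set containing any prescribed compact set of strictly admissible states. For compact output constraints, Assumption 1 also gives compact safe sets, and hence safety for all time. Prescribed input bounds, passage through singularities of the structure algorithm, and repeated imaginary zeros are not settled by these results.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

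[2] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," arXiv:2406.02709, 2024.

[3] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," *Proc. IEEE CDC*, 2022.

[4] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[5] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[7] P. Ong, M. H. Cohen, T. G. Molnar, and A. D. Ames, "Rectified control barrier functions for high-order safety constraints," arXiv:2412.03708, 2024.

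[8] L. Gacsi, M. H. Cohen, and T. G. Molnar, "Activated backstepping with control barrier functions for the safe navigation of automated vehicles," arXiv:2508.20822, 2025.

[9] W. Xiao et al., "Control barrier functions for systems with multiple control inputs," arXiv:2203.07978, 2022.

[10] G. Bahati et al., "Control barrier function synthesis for nonlinear systems with dual relative degree," arXiv:2504.00397, 2025.

[11] M. de Sa and A. D. Ames, "Constructive safety-critical control for a class of underactuated systems: A hierarchical approach," arXiv:2610.10987, 2026.

[12] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[13] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Autom. Control*, 1969.

[14] S. N. Singh, "A modified algorithm for invertibility in nonlinear systems," *IEEE Trans. Autom. Control*, 1981.

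[15] M. D. Di Benedetto, J. W. Grizzle, and C. H. Moog, "Rank invariants of nonlinear systems," *SIAM J. Control Optim.*, 1989.

[16] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Syst. Control Lett.*, 1989.

[17] E. Delaleau and J. Rudolph, "Control of flat systems by quasi-static feedback of generalized states," *Int. J. Control*, 1998.

[18] J.-M. Coron, *Control and Nonlinearity*. AMS, 2007.

[19] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.

[20] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, 1978.

[21] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, 2002.

[22] A. De Luca, "Decoupling and feedback linearization of robots with mixed rigid/elastic joints," *Int. J. Robust Nonlinear Control*, 1998.
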